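\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{fact}[dfn]{Fact}
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}

\newcommand{\Prop}{\mathbf{Prop}}
\newcommand{\Nom}{\mathbf{Nom}}
\newcommand{\Dia}{\Diamond}
\newcommand{\LAK}{\mathcal{L}_{\mathrm{AK}}}
\newcommand{\LU}{\mathcal{L}^{u}_{\mathrm{AK}}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Str}{\mathcal{S}}
\newcommand{\All}{\mathsf{A}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\cl}[1]{\mathbf{#1}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\os}{\bar\sigma}

\title{Agent-Knowledge Logic over the Modal Cube:\\ Exact Complexity and a Transfer Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

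\begin{abstract}
Nishimura's agent-knowledge logic is a two-dimensional hybrid logic that contains epistemic logic and is decidable over unrestricted frames. We determine the complexity of its satisfiability problem when each dimension is restricted to one of sixteen frame classes: the fifteen of the modal cube, and the irreflexive symmetric frames used for friendship. The problem is PSPACE-complete if both classes are among K, KD, KT, K4, KD4, S4, K45 and KD45. It is EXPTIME-complete in all the other cases, including S5 knowledge. With a universal operator it is NEXPTIME-complete in every case. We also treat arbitrary frame classes in which points can be duplicated, such as those defined by first-order sentences without equality. Over these, the logic with both universal operators is decidable exactly when its two one-dimensional fragments are, and likewise for the finite model property. Without the duplication hypothesis, decidability can fail to transfer.
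\end{abstract}

\section{Introduction}

In the epistemic logic going back to Hintikka \cite{hintikka}, agents appear only as indices of operators. The Facebook logic of Seligman et al.\ \cite{seligman} gives them a dimension of their own. Nishimura \cite{nishimura,nishimuraJ} combined this design with the two sorts of variables of Li et al.\ \cite{li} and obtained \emph{agent-knowledge logic}, in which both agents and situations can be named. He gave two main results: epistemic logic embeds into this logic, and a tableau calculus decides it over unrestricted frames. In \cite[Section 6]{nishimura} he asks whether it is PSPACE-complete, as epistemic logic is. He also proposes adding a universal operator $\All_A$, read ``for every agent.''

Models of knowledge, belief and friendship are usually not unrestricted, and the restrictions interact with names. Take this inference: ``Beth cannot rule out the situation $k$, and in $k$ she knows that it is raining. So it is raining.'' Its formalization is
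\[
  @_b\Dia_K k\land @_k@_b\Box_K p_K\rightarrow p_K .
\]
This formula is valid when epistemic accessibility is symmetric. Thus an assertion made at $k$ may constrain situations that we reach much later, and through other agents. Whether this effect raises the complexity depends on the frame conditions.

We settle the complexity question for all $16\times16$ pairs of \emph{standard} frame classes, one class for each dimension. The standard classes fall into two groups, where $\cl{Fr}$ denotes the irreflexive symmetric frames:
\begin{align*}
 \text{\emph{tame}:}&\quad \cl{K},\ \cl{KD},\ \cl{KT},\ \cl{K4},\ \cl{KD4},\ \cl{S4},\ \cl{K45},\ \cl{KD45};\\
 \text{\emph{wild}:}&\quad \cl{K5},\ \cl{KD5},\ \cl{KB},\ \cl{KDB},\ \cl{KTB},\ \cl{KB4},\ \cl{S5},\ \cl{Fr}.
\end{align*}
Our main result, Theorem~\ref{thm:main}, classifies satisfiability as follows.
\begin{center}
\begin{tabular}{l|ll}
 & original language & with one or both universal operators\\ \hline
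both classes tame & PSPACE-complete & NEXPTIME-complete\\
some class wild & EXPTIME-complete & NEXPTIME-complete
\end{tabular}
\end{center}
In every case, models of exponential size suffice. Hence Nishimura's question has a positive answer for unrestricted frames, and also for KD45 belief with unrestricted relations among agents. For S5 knowledge the answer is negative unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$. The classification also tells us when his embedding has a polynomial-time converse (Corollary~\ref{cor:embed}).

Our second result, Theorem~\ref{thm:transfer}, extends decidability beyond the standard classes. If points can be duplicated in both frame classes, then decidability and the finite model property pass from the one-dimensional hybrid logics with the universal operator to the two-dimensional logic. Proposition~\ref{prop:mat} shows that, for decidability, the hypothesis cannot be omitted.

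The closest work besides Nishimura's is that of Balbiani and Fern\'andez Gonz\'alez \cite{balbiani}. They show that the basic modal logic of indexed frames is a fusion, and they study nominals for one of the two dimensions. Ghilardi and Santocanale \cite{ghilardi} study decidability transfer for fusions sharing nominals and the universal modality; there, a nominal names a single point rather than a line. Over unrestricted frames, the first-order translation of agent-knowledge logic is guarded, and with universal operators it is triguarded. So in that case the EXPTIME and NEXPTIME upper bounds are to be expected from \cite{graedel,tgf}. Those results give no PSPACE bound and do not cover transitive or Euclidean indexed relations.

Several tools are borrowed. Quasimodels and the duplication of rows and columns are familiar from products of modal logics \cite{gkwz}, and type elimination is due to Pratt \cite{pratt}. The EXPTIME lower bound uses the spy-point method \cite{areces}, which Bezhanishvili and ten Cate \cite{bezh} applied to one-dimensional symmetric frames. The NEXPTIME lower bound stores a tiling in rigid variables, in the spirit of \cite{baader,marx}. Multiplication by counting the edges of a bipartite graph, used in Proposition~\ref{prop:mat}, appears in \cite{bednarczyk}.

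Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:quasi} gives the model construction behind all our upper bounds. Section~\ref{sec:transfer} proves the transfer theorem, and Section~\ref{sec:complexity} proves the classification. Section~\ref{sec:future} lists some remaining questions.

\section{Preliminary}\label{sec:pre}

\subsection{Agent-Knowledge Logic}

There are two \emph{sorts}, $A$ and $K$. We write $\sigma$ for a sort and $\os$ for the other one. The \emph{atoms of sort $\sigma$} are the variables in $\Prop_\sigma$ and the nominals in $\Nom_\sigma$. These four sets are disjoint and countably infinite.

\begin{dfn}
The formulas of $\LU$ are given by
\[
 \varphi::=\alpha\mid\neg\varphi\mid\varphi\land\varphi\mid\Box_\sigma\varphi\mid @_i\varphi\mid\All_\sigma\varphi ,
\]
where $\alpha$ is an atom and $i$ is a nominal. Nishimura's language $\LAK$ consists of the formulas without $\All_A$ and $\All_K$. The other Boolean connectives, including $\bot$, and the duals $\Dia_\sigma,\Ex_\sigma$ are abbreviations. The \emph{$\sigma$-operators} are $\Box_\sigma$, $\All_\sigma$, and $@_i$ for $i\in\Nom_\sigma$.
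\end{dfn}

\begin{dfn}
An \emph{AK model} is a tuple $(W_A,W_K,(R_y)_{y\in W_K},(S_x)_{x\in W_A},V)$. Here $W_A$ and $W_K$ are non-empty sets of \emph{agents} and \emph{worlds}, $R_y\subseteq W_A^2$, and $S_x\subseteq W_K^2$. The valuation $V$ sends atoms of sort $\sigma$ to subsets of $W_\sigma$, and sends each nominal $i$ to a singleton $\{i^V\}$.

The \emph{points} are the elements of $W_A\times W_K$. An \emph{$A$-line} is a set $W_A\times\{y\}$ with the relation induced by $R_y$. A \emph{$K$-line} is a set $\{x\}\times W_K$ with the relation induced by $S_x$. For a point $c$ and $i\in\Nom_\sigma$, let $c/i$ be the result of replacing the $\sigma$-coordinate of $c$ by $i^V$. An atom $\alpha$ of sort $\sigma$ holds at $c$ if the $\sigma$-coordinate of $c$ is in $V(\alpha)$. The Boolean clauses are classical, and
\begin{align*}
 c\models\Box_\sigma\varphi&\iff c'\models\varphi\text{ for all successors $c'$ of $c$ on its $\sigma$-line},\\
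 c\models\All_\sigma\varphi&\iff c'\models\varphi\text{ for all $c'$ on the $\sigma$-line of $c$},\\
 c\models @_i\varphi&\iff c/i\models\varphi .
\end{align*}
\end{dfn}

The definitions are symmetric in the two sorts. Note that atoms of sort $\os$ are constant on each $\sigma$-line.

\subsection{Frame Classes}

A \emph{frame} is a non-empty set with a binary relation $R$, and $R(u)$ is the set of successors of $u$. Frame classes are always non-empty and closed under isomorphism. An AK model is \emph{over $(\C_A,\C_K)$} if, for both sorts, each of its $\sigma$-lines belongs to $\C_\sigma$. Satisfiability and validity are relative to such a pair.

In the names of the standard classes, $\cl{K}$ imposes no condition. The symbols $\cl{D},\cl{T},\cl{B},\cl{4},\cl{5}$ impose seriality, reflexivity, symmetry, transitivity and Euclideanness, respectively. We put $\cl{S4}=\cl{KT4}$ and $\cl{S5}=\cl{KTB4}$. Every standard class is closed under disjoint unions. The class $\cl{Fr}$ contains every equivalence relation with its loops deleted, and the other fifteen contain every equivalence relation. In particular, a standard class has a frame on every non-empty set.

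\begin{dfn}
A class $\C$ is \emph{inflatable} if, for every $(U,R)\in\C$ and every surjection $f:U'\to U$, there is a relation $R'$ such that $(U',R')\in\C$ and $f[R'(u)]=R(f(u))$ for all $u\in U'$.
\end{dfn}

Every class defined by first-order sentences without equality is inflatable. Indeed, put $uR'v$ iff $f(u)Rf(v)$; then the two frames satisfy the same equality-free sentences. This covers all standard classes.

\subsection{Results from the Literature}

\begin{fact}\label{fact}
The following are known.
\begin{enumerate}
\item[(a)] Satisfiability over all Kripke models is PSPACE-complete, both for basic modal logic and for multi-agent epistemic logic. Satisfiability for S5 epistemic logic with common knowledge, with a fixed finite set of agents, is in EXPTIME \cite{ladner,halpern}.
\item[(b)] Given basic modal formulas $\chi,\xi$, it is EXPTIME-complete to decide whether some Kripke model makes $\chi$ true everywhere and $\xi$ true somewhere \cite{spaan}.
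\item[(c)] Given a finite set of tiles, horizontal and vertical compatibility relations $H_1,H_2$, a tile $d_0$, and $m$ in unary, it is NEXPTIME-complete to decide whether the $2^m\times2^m$ square has a tiling with $d_0$ at the origin \cite{fuerer}.
\item[(d)] Solvability in $\mathbb N$ of finite systems of equations of the forms $u=1$, $u=v$, $u=v+w$ and $u=v\cdot w$ is undecidable \cite{mat}.
\end{enumerate}
\end{fact}

Our proofs do not use the tableau calculus of \cite{nishimura}.\footnote{As printed in the 2024 version, its rules allow an infinite branch. From $@_c@_k\Dia_Ac$ one gets $@_b@_kc$ with $b$ fresh. The reflexivity and identity rules then give $@_b@_kb$, $@_c@_kb$ and $@_b@_k\Dia_Ac$, and the process repeats. This remark concerns only that version. Theorem~\ref{thm:main} confirms the decidability result.}

\section{Quasimodels}\label{sec:quasi}

In this section we describe a model by its lines, without saying how the lines cross. We then show that a grid can be recovered from such a description.

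Fix a pair $(\C_A,\C_K)$ and a formula $\varphi\in\LU$. Let $\Gamma$ be the set of subformulas of $\varphi$, and let $N_\sigma$ be the set of nominals of sort $\sigma$ occurring in $\varphi$. By conjoining valid $\LAK$-formulas of linear total length, we may assume that $\emptyset\neq N_\sigma\subseteq\Gamma$ and $\Box_\sigma\bot\in\Gamma$ for both sorts. Put
\[
 n=|\Gamma|,\qquad \Delta=\Gamma\cup\{\Box_\sigma\Box_\sigma\psi\mid\Box_\sigma\psi\in\Gamma,\ \sigma\in\{A,K\}\}.
\]
The \emph{degree} of a formula is the nesting depth of its non-Boolean operators. It is at most $n$ for members of $\Gamma$.

\subsection{Labels and Strips}

A \emph{label} is an object $t$ equipped with a subset of $\Delta$; we write $\psi\in t$ for membership in this subset. We require that $\neg\psi\in t$ iff $\psi\notin t$ for all $\neg\psi\in\Gamma$, and that $\psi\land\chi\in t$ iff $\psi,\chi\in t$ for all $\psi\land\chi\in\Gamma$. For instance, a point $c$ of a model has the label $\tp(c)=\{\psi\in\Delta\mid c\models\psi\}$.

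\begin{dfn}
A \emph{$\sigma$-strip} is a frame $(U,R)\in\C_\sigma$ with a map $\tau$ from $U$ to labels, such that
\begin{itemize}
\item all its labels contain the same atoms of sort $\os$, and
\item for each $i\in N_\sigma$ there is exactly one point $u_i$ with $i\in\tau(u_i)$.
\end{itemize}
The \emph{$O$-neighbours} of $u\in U$ are the elements of $R(u)$, $U$ or $\{u_i\}$, according as $O$ is $\Box_\sigma$, $\All_\sigma$ or $@_i$. The point $u$ is \emph{correct} if, for every $O\psi\in\Gamma$ with $O$ a $\sigma$-operator,
\begin{equation}\label{eq:correct}
 O\psi\in\tau(u)\iff\psi\in\tau(v)\text{ for all $O$-neighbours $v$ of $u$}.
\end{equation}
A strip is \emph{correct} if all its points are.
\end{dfn}

\begin{dfn}
A \emph{quasimodel} consists of a finite set $T$ of labels, a \emph{rank function} $\rho:T\to\mathbb N\cup\{\infty\}$, and for each sort a finite indexed family $\Str_\sigma$ of $\sigma$-strips with labels in $T$. The rank of a point is the rank of its label. We require the following for both sorts.
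\begin{enumerate}
\item[(Q1)] Every $t\in T$ occurs in a member of $\Str_\sigma$.
\item[(Q2)] For each $j\in N_{\os}$, exactly one member of $\Str_\sigma$ has labels containing $j$. We call such members \emph{special}.
\item[(Q3)] In each member of $\Str_\sigma$, a point of rank $r>0$ is correct, and its successors and all the points $u_i$ have rank at least $r-1$.
\item[(Q4)] Some label of rank at least $n$ contains $\varphi$.
\end{enumerate}
The quasimodel is \emph{full} if all ranks are $\infty$ and each member of $\Str_A$ shares a label with each member of $\Str_K$.
\end{dfn}

\begin{lem}\label{lem:extract}
If $\varphi$ holds at a point of a model, then it has a full quasimodel whose strips are lines of that model labelled by $\tp$, with $|\Str_\sigma|\le|T|\le4^n$.
\end{lem}
\begin{proof}
Let $T$ be the set of all $\tp(c)$. Every line is a correct strip. For each $t\in T$ select a $\sigma$-line on which $t$ occurs, and let $\Str_\sigma$ be the set of selected lines. Then (Q1), (Q3) and (Q4) hold with rank $\infty$. A nominal $j\in N_{\os}$ is true on exactly one $\sigma$-line, and that line must have been selected. This gives (Q2). Finally, each $A$-line meets each $K$-line.
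\end{proof}

\subsection{Model Existence}

\begin{lem}\label{lem:assemble}
Suppose that $\varphi$ has a quasimodel and that one of the following holds:
\begin{enumerate}
\item[(a)] both classes are inflatable and the quasimodel is full;
\item[(b)] both classes are standard and $\varphi\in\LAK$.
\end{enumerate}
Then $\varphi$ is satisfiable. If every strip has at most $\kappa$ points, the model can be chosen with $|W_\sigma|\le|\Str_{\os}|\cdot|T|\cdot\kappa$.
\end{lem}
\begin{proof}
Take an abelian group $Z$ of cardinality $|T|\cdot\kappa$, and put
\[
 W_\sigma=\{(P,z)\in\Str_{\os}\times Z\mid z=0\text{ if $P$ is special}\}.
\]
An atom in $\Gamma$ of sort $\sigma$ holds of $(P,z)\in W_\sigma$ iff the labels of $P$ contain it. By (Q2), each nominal in $\Gamma$ denotes a singleton. Interpret the other atoms arbitrarily.

For $P\in\Str_K$ and $Q\in\Str_A$, let $I(P,Q)$ be the set of their common labels. If it is non-empty, choose a map $e_{P,Q}:Z\to I(P,Q)$ that takes every value at least $\kappa$ times, and put
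\[
 \lambda\bigl((P,z),(Q,z')\bigr)=e_{P,Q}(z+z').
\]
If it is empty, leave these points unlabelled. In case (a), every point is labelled.

Fix an agent $x=(P,z)$, and let $X$ be the labelled part of its $K$-line. Every label on $X$ occurs in $P$. Conversely, let $t$ occur in $P$. By (Q1), $t$ also occurs in some $Q\in\Str_A$. There are two cases.
\begin{itemize}
\item Suppose that $t$ contains no member of $N_K$. Then $Q$ is not special, so $(Q,z')$ is a world for every $z'\in Z$. Hence $t$ labels at least $\kappa$ points of $X$.
\item Suppose that $t$ contains $k\in N_K$. Then $k^V=(Q,0)$. Every label of $Q$ contains $k$, and $t$ is the only such label in $P$, so $I(P,Q)=\{t\}$. Hence $t$ labels $(x,k^V)$. By (Q2), it labels no other point of $X$.
\end{itemize}
Thus there is a label-preserving surjection $f$ from $X$ onto the points of $P$, and it sends each $(x,k^V)$ to $u_k$. By inflatability, $X$ carries a frame in $\C_K$ such that $f$ maps the successors of each $c$ onto the successors of $f(c)$. If the line has unlabelled points, we are in case (b), and we take the disjoint union with any frame of $\C_K$ on those points. This defines $S_x$. The relations $R_y$ are defined symmetrically.

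We claim that, for each labelled point $c$ and each $\psi\in\Gamma$ of degree at most $\rho(\lambda(c))$,
\[
 c\models\psi\iff\psi\in\lambda(c).
\]
We use induction on $\psi$. The atomic and Boolean cases are immediate. Let $\psi=O\chi$ with $O$ a $\sigma$-operator, and let $f$ be the surjection chosen for the $\sigma$-line of $c$. The points at which the truth clause for $O\chi$ evaluates $\chi$ are all labelled; for $O=\All_\sigma$ this is because we are in case (a). Moreover, $f$ maps them onto the $O$-neighbours of $f(c)$. By (Q3), or by fullness, their ranks are at least the degree of $\chi$. The induction hypothesis and the correctness of $f(c)$ now give the claim.

By (Q4), (Q1) and the two cases above, some point carries a label of rank at least $n$ containing $\varphi$. That point satisfies $\varphi$.
\end{proof}

\section{Transfer of Decidability}\label{sec:transfer}

For a frame class $\C$, let $\mathrm H(\C)$ be ordinary hybrid logic over $\C$, with nominals, $\Box$, $@$ and the universal operator. We identify the formulas of $\mathrm H(\C_\sigma)$ with the $\LU$-formulas that use only atoms and operators of sort $\sigma$. The aim of this section is the following theorem.

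\begin{thm}\label{thm:transfer}
Let $\C_A$ and $\C_K$ be inflatable. Satisfiability of $\LU$-formulas over $(\C_A,\C_K)$ is decidable if and only if it is decidable for both $\mathrm H(\C_A)$ and $\mathrm H(\C_K)$. The same equivalence holds for the finite model property.
\end{thm}
\begin{proof}
A model of $\mathrm H(\C_\sigma)$ yields an AK model by taking its product with any frame of $\C_{\os}$. Conversely, each $\sigma$-line of an AK model is a model of $\mathrm H(\C_\sigma)$. Both passages preserve the truth of one-dimensional formulas, and the second preserves finiteness. This proves the two ``only if'' statements.

For the converse, let $X$ be a non-empty set of labels that are subsets of $\Delta$ and agree on the atoms of sort $\os$. Put $q_i=i$ for $i\in N_\sigma$, and take a fresh $q_\psi\in\Prop_\sigma$ for every other $\psi\in\Delta$. For $t\in X$ let $\hat t=\bigwedge_{\psi\in t}q_\psi\land\bigwedge_{\psi\in\Delta\setminus t}\neg q_\psi$. Consider
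\[
 \delta^\sigma_X=\bigwedge_{t\in X}\Ex_\sigma\hat t\ \land\ \All_\sigma\Bigl(\bigvee_{t\in X}\hat t\ \land\bigwedge_{O\psi\in\Gamma}(q_{O\psi}\leftrightarrow Oq_\psi)\Bigr),
\]
where $O$ ranges over $\sigma$-operators. A frame of $\C_\sigma$ carries a model of $\delta^\sigma_X$ exactly when it carries a correct $\sigma$-strip whose set of labels is $X$.

By Lemmas~\ref{lem:extract} and \ref{lem:assemble}(a), $\varphi$ is satisfiable iff it has a full quasimodel with $T\subseteq\mathcal P(\Delta)$ and at most $4^n$ strips of each sort. Conditions (Q1), (Q2), (Q4) and the sharing of labels depend only on the label sets of the strips. So we enumerate the finitely many candidate families of label sets, check these conditions, and test each $\delta^\sigma_X$ for satisfiability in $\mathrm H(\C_\sigma)$.

If both $\mathrm H(\C_\sigma)$ have the finite model property, all strips can be chosen finite. Lemma~\ref{lem:assemble}(a) then gives a finite model.
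\end{proof}

Some hypothesis on the classes is needed. Let $\cl{Mat}$ be the class of \emph{finite matchings}, that is, finite irreflexive symmetric frames in which each point has at most one successor.

\begin{prop}\label{prop:mat}
Satisfiability is decidable for $\mathrm H(\cl{Mat})$, but undecidable for $\LU$ over $(\cl{Mat},\cl{Mat})$.
\end{prop}
\begin{proof}
The connected components of a matching have at most two points. Keep one component of each isomorphism type with respect to the atoms of a given formula. This preserves the truth of its subformulas at the remaining points. So $\mathrm H(\cl{Mat})$ has models of exponential size and is decidable.

For the second part, take a system as in Fact~\ref{fact}(d). By introducing copies of unknowns, we may assume that no equation repeats an unknown and that no unknown occurs in two product equations. Regard the unknowns as members of $\Prop_K$. Fix $a\in\Nom_A$ and $k\in\Nom_K$, and write $\#\alpha$ for $|V(\alpha)|$. We form a conjunction whose first conjunct says that at every world at most one of $k$ and the unknowns is true.

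For an equation $u=1$, $u=v$ or $u=v+w$, let $\gamma$ be $k$, $v$ or $v\lor w$, respectively. With a fresh $b\in\Nom_A$, add
\[
 @_b\All_K\bigl((u\to\Dia_K\gamma)\land(\gamma\to\Dia_Ku)\bigr).
\]
This says that $S_{b^V}$ matches the $u$-worlds bijectively with the $\gamma$-worlds.

For an equation $u=v\cdot w$, take a fresh $p\in\Prop_A$ and add $\mu(p,k,v)\land\mu(p,w,u)$, where $\mu(p,\alpha,\beta)$ is
\[
 \All_A\All_K\bigl((p\land\alpha\to\Dia_K\beta)\land(a\land\beta\to\Dia_Ap)\land(p\land\beta\to(\Dia_K\alpha\leftrightarrow\Dia_Aa))\bigr).
\]
Suppose that $\mu(p,\alpha,\beta)$ holds. Each $p$-agent contributes exactly $\#\alpha$ points satisfying $p\land\beta\land\Dia_K\alpha$. Each $\beta$-world contributes exactly one point satisfying $p\land\beta\land\Dia_Aa$. These two sets of points coincide, so $\#\beta=\#p\cdot\#\alpha$. Hence $\#v=\#p$ and $\#u=\#v\cdot\#w$. A model of the conjunction therefore yields a solution.

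Conversely, given a solution, take disjoint sets of worlds of the prescribed sizes and one more world for $k$. Take distinct agents for $a$ and the nominals $b$, and give each $b$ its required matching. For each equation $u=v\cdot w$, take $\#v$ new agents to interpret $p$. Distribute the $v$-worlds and $u$-worlds among them, so that each such agent $x$ receives one $v$-world and $\#w$ of the $u$-worlds. Let $S_x$ match $k^V$ with the $v$-world of $x$, and the $w$-worlds with the $u$-worlds of $x$. At each world $y$ received by $x$, let $R_y$ match $a^V$ with $x$. All remaining relations are empty. This model satisfies the conjunction.
\end{proof}

\section{Complexity}\label{sec:complexity}

We now state the main theorem. Its proof occupies the rest of the section.

\begin{thm}\label{thm:main}
Let $\C_A$ and $\C_K$ be standard, and consider satisfiability over $(\C_A,\C_K)$.
\begin{enumerate}
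\item[(i)] If both classes are tame, it is PSPACE-complete for $\LAK$.
\item[(ii)] If at least one class is wild, it is EXPTIME-complete for $\LAK$.
\item[(iii)] It is NEXPTIME-complete for $\LAK$ extended by $\All_A$, by $\All_K$, or by both.
\end{enumerate}
Moreover, every satisfiable $\varphi\in\LU$ has a model over $(\C_A,\C_K)$ of size $2^{O(|\varphi|)}$.
\end{thm}

Unless stated otherwise, both classes are standard from now on.

\subsection{Small Models}

Fix a sort $\sigma$. For a label $t$, put
\[
 B(t)=\{\psi\mid\Box_\sigma\psi\in\Gamma,\ \Box_\sigma\psi\in t\},\qquad
 B^2(t)=\{\psi\mid\Box_\sigma\psi\in\Gamma,\ \Box_\sigma\Box_\sigma\psi\in t\}.
\]
The following relation is of the kind used in filtrations.

\begin{dfn}
We write $t\to_\sigma u$ if $B(t)\subseteq u$ and the condition listed for $\C_\sigma$ holds.
\begin{center}
\begin{tabular}{l|l}
$\cl{K},\cl{KD},\cl{KT}$ & no further condition\\
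$\cl{K4},\cl{KD4},\cl{S4}$ & $B(t)\subseteq B(u)$\\
$\cl{K45},\cl{KD45}$ & $B(t)=B(u)$\\
$\cl{K5},\cl{KD5}$ & $B^2(t)=B^2(u)=B(u)\subseteq u$\\
$\cl{KB},\cl{KDB},\cl{KTB}$ & $B(u)\subseteq t$\\
$\cl{KB4},\cl{S5}$ & $B(t)=B(u)\subseteq t$\\
$\cl{Fr}$ & $B(u)\subseteq t$, and $t,u$ share no member of $N_\sigma$
\end{tabular}
\end{center}
A \emph{$\sigma$-demand} of $t$ is a formula $\psi$ with $\Box_\sigma\psi\in\Gamma$ and $\Box_\sigma\psi\notin t$. A \emph{witness} for it is a label $u$ with $t\to_\sigma u$ and $\psi\notin u$. The label $t$ is \emph{$\sigma$-admissible} if $t\to_\sigma t$ in case $\C_\sigma$ requires reflexivity, and $\Box_\sigma\bot\notin t$ in case $\C_\sigma$ requires seriality.
\end{dfn}

\begin{lem}\label{lem:arrow}
The relation $\to_\sigma$ has the following properties.
\begin{enumerate}
\item[(a)] If $c'$ is a successor of $c$ on a $\sigma$-line of a model, then $\tp(c)\to_\sigma\tp(c')$.
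\item[(b)] It is symmetric, transitive or Euclidean whenever the definition of $\C_\sigma$ imposes that condition.
\item[(c)] Let $X$ be a finite set of $\sigma$-admissible labels that agree on the atoms of sort $\os$. Suppose that each $i\in N_\sigma$ lies in exactly one of them, and that each $\sigma$-demand of each of them has a witness in $X$. Then $X$ is the label set of a $\sigma$-strip with at most $2|X|$ points in which \eqref{eq:correct} holds everywhere for $O=\Box_\sigma$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Let $cRc'$. Clearly $B(\tp(c))\subseteq\tp(c')$. Transitivity gives $R(c')\subseteq R(c)$, with equality if $R$ is also Euclidean or symmetric. Symmetry gives $c\in R(c')$, and irreflexivity gives $c\ne c'$. In a Euclidean frame, the successors of a point are reflexive and all have the same successor set. Hence $R^2(c)=R^2(c')=R(c')\ni c'$ there. These observations cover all rows.

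(b) The rows requiring symmetry define symmetric relations. In the rows requiring transitivity, $t\to_\sigma u\to_\sigma v$ gives $B(t)\subseteq B(u)\subseteq v$, and the listed condition passes to the pair $(t,v)$. In the two Euclidean rows, suppose that $t\to_\sigma u$ and $t\to_\sigma v$. Then $B(u)=B(v)\subseteq v$. For $\cl{K5}$ and $\cl{KD5}$ we also have $B^2(u)=B^2(v)=B(v)$. So $u\to_\sigma v$.

(c) If $\C_\sigma\ne\cl{Fr}$, take $X$ with the relation $\to_\sigma$. This frame is in $\C_\sigma$ by (b) and admissibility; in the serial cases, $\bot$ is a demand of every label. For $\cl{Fr}$, take one point for each label containing a member of $N_\sigma$, and two points for each other label. Relate two distinct points iff their labels are related by $\to_\sigma$. A label with only one point is not related to itself. So, in either construction, the successors of a point labelled $t$ carry exactly the labels $u\in X$ with $t\to_\sigma u$. This gives \eqref{eq:correct} for $\Box_\sigma$.
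\end{proof}

\begin{prop}\label{prop:nexp}
A satisfiable $\varphi\in\LU$ has a model with $|W_A|,|W_K|\le2^{6n+1}$. Hence satisfiability for $\LU$ is in NEXPTIME.
\end{prop}
\begin{proof}
Take the quasimodel of Lemma~\ref{lem:extract}. By Lemma~\ref{lem:arrow}(a), the label set of each of its strips satisfies the hypotheses of Lemma~\ref{lem:arrow}(c). Replace the strip by the one given there. It is still correct, since \eqref{eq:correct} for $@_i$ and $\All_\sigma$ depends only on the label set. Now apply Lemma~\ref{lem:assemble}(a) with $\kappa=2|T|$.

A model of this size can be guessed and checked, together with the frame conditions, in exponential time.
\end{proof}

\subsection{Elimination of Types}

In this subsection and the next, $\varphi\in\LAK$. We use richer labels, which also record what is true after jumps to named agents and worlds.

A \emph{table} is a function
\[
 t:(N_A\cup\{*\})\times(N_K\cup\{*\})\to\mathcal P(\Delta).
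\]
We write $\psi\in t$ for $\psi\in t(*,*)$. The \emph{core} of $t$ is its restriction to $N_A\times N_K$. For $a\in N_A$, the \emph{jump} $t/a$ is obtained by overwriting each entry $t(*,j)$ with $t(a,j)$. For $k\in N_K$, the jump $t/k$ is obtained by overwriting each $t(j,*)$ with $t(j,k)$. Jumps preserve the core. We have $t/i/j=t/j$ if $i$ and $j$ have the same sort. Also $t/a/k=t/k/a$, and this table depends only on $a$, $k$ and the core of $t$.

\begin{dfn}
A table is a \emph{type} if every table $t$ obtained from it by zero or more jumps satisfies the following, for both sorts and all $i\in N_\sigma$.
\begin{enumerate}
\item[(T1)] $t$ is a $\sigma$-admissible label.
\item[(T2)] For $@_i\psi\in\Gamma$, we have $@_i\psi\in t$ iff $\psi\in t/i$.
\item[(T3)] $i\in t$ iff $t/i=t$.
\item[(T4)] $t$ and $t/i$ contain the same atoms of sort $\os$.
\end{enumerate}
We write $t\approx_\sigma u$ if $t/i=u/i$ for all $i\in N_\sigma$.
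\end{dfn}

A table takes $O(n^3)$ bits, and being a type can be checked in polynomial time. Types related by $\approx_\sigma$ have the same core.

\begin{lem}\label{lem:classes}
Let $T$ be a non-empty set of types that have a common core, and suppose that $T$ is closed under jumps. Let $X$ be an $\approx_\sigma$-class of $T$, and let $t\in X$. Then the members of $X$ agree on the atoms of sort $\os$. For $i\in N_\sigma$, the unique member of $X$ containing $i$ is $t/i$. Moreover, each $j\in N_{\os}$ occurs in exactly one $\approx_\sigma$-class of $T$.
\end{lem}
\begin{proof}
The first statement follows from (T4), since $N_\sigma\neq\emptyset$. We have $t/i\approx_\sigma t$, and $i\in t/i$ by (T3). If $u\in X$ contains $i$, then $u=u/i=t/i$. Finally, $j\in t/j$. If $u,v\in T$ both contain $j$, then $u/i=u/j/i=v/j/i=v/i$ for all $i\in N_\sigma$, because the cores agree.
\end{proof}

\begin{dfn}
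Let $T^0$ be the set of all types. Let $T^{m+1}$ consist of those $t\in T^m$ such that, for both sorts,
\begin{itemize}
\item $t/i\in T^m$ for all $i\in N_\sigma$, and
\item every $\sigma$-demand of $t$ has a witness $u\in T^m$ with $u\approx_\sigma t$.
\end{itemize}
Put $T^\infty=\bigcap_mT^m$.
\end{dfn}

\begin{prop}\label{prop:exp}
The formula $\varphi$ is satisfiable iff some member of $T^\infty$ contains it. Hence satisfiability for $\LAK$ is in EXPTIME.
\end{prop}
\begin{proof}
For a point $c=(x,y)$ of a model, define $t_c(i,j)=\tp((i^V,j^V))$, where $*$ denotes $x$ in the first coordinate and $y$ in the second. Then $t_{c/i}=t_c/i$. It follows, using Lemma~\ref{lem:arrow}(a), that each $t_c$ is a type. Points on the same $\sigma$-line have $\approx_\sigma$-equivalent types. By Lemma~\ref{lem:arrow}(a) and induction on $m$, all $t_c$ lie in $T^m$.

Conversely, let $\varphi\in t_0\in T^\infty$, and let $T$ be the set of members of $T^\infty$ with the same core as $t_0$. The sequence $(T^m)$ stabilizes, so $T$ is closed under jumps, and each $\approx_\sigma$-class of $T$ contains witnesses for all $\sigma$-demands of its members. By Lemmas~\ref{lem:classes} and \ref{lem:arrow}(c), each class is the label set of a strip. This strip is correct, by (T2) for the operators $@_i$. These strips form a quasimodel with all ranks $\infty$, where (Q2) comes from Lemma~\ref{lem:classes}. Now apply Lemma~\ref{lem:assemble}(b).

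There are $2^{O(n^3)}$ types, so $T^\infty$ can be computed in exponential time.
\end{proof}

\subsection{Polynomial Space for Tame Classes}

For tame classes the elimination can be stopped early. Types that would have been eliminated later then remain in the model. We must arrange that they are not successors of types that survive many more rounds.

\begin{lem}\label{lem:rounds}
Suppose that both classes are tame. If some $t_0\in T^{n^2}$ contains $\varphi$, then $\varphi$ is satisfiable.
\end{lem}
\begin{proof}
Let $T$ be the set of all types with the same core as $t_0$. For $t\in T$, put
\[
 r(t)=\max\{m\le n^2\mid t\in T^m\},\qquad\rho(t)=\lfloor r(t)/n\rfloor .
\]
Then $\rho(t_0)=n$, and $r(t/i)\ge r(t)-1$ for every $i\in N_A\cup N_K$.

Fix a sort $\sigma$ and an $\approx_\sigma$-class $X$ of $T$. We construct a relation $R$ on $X$ with three properties.
\begin{enumerate}
\item[(1)] If $tRu$, then $t\to_\sigma u$ and $r(u)\ge r(t)-n$.
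\item[(2)] If $r(t)>0$, then every $\sigma$-demand of $t$ has a witness in $R(t)$.
\item[(3)] $R$ is transitive, or transitive and Euclidean, if $\C_\sigma$ requires this.
\end{enumerate}
For $\cl{K}$, $\cl{KD}$ and $\cl{KT}$, it suffices to put $tRu$ iff $t\to_\sigma u$ and $r(u)\ge r(t)-1$.

Now let $\C_\sigma$ be one of the five transitive tame classes. For $t\in X$, let $s(t)$ be the greatest $m\in\{1,\dots,n^2\}$ such that every $\sigma$-demand of $t$ has a witness $u\in X$ with $r(u)\ge m-1$. If there is no such $m$, let $s(t)=0$. By the definition of the sets $T^m$, we have $s(t)\ge r(t)$. Let $d(t)\le n$ be the number of $\sigma$-demands of $t$, and define
\[
 \pi(t)=s(t)-d(t),\qquad
 tRu\iff t\to_\sigma u\ \text{ and }\ \min\{\pi(u),r(u)\}\ge\pi(t).
\]
For these five classes, the demands of $t$ and its $\to_\sigma$-successors depend only on $B(t)$. Hence, within $X$, so do $\pi(t)$ and $R(t)$.

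Property (1) holds because $\pi(t)\ge r(t)-n$. If $tRu$ and $uRv$, then $t\to_\sigma v$ by Lemma~\ref{lem:arrow}(b), and $\min\{\pi(v),r(v)\}\ge\pi(u)\ge\pi(t)$. So $R$ is transitive. For $\cl{K45}$ and $\cl{KD45}$, $tRu$ implies $B(t)=B(u)$ and thus $R(t)=R(u)$. So $R$ is Euclidean in those cases. This proves (3).

For (2), take a demand of $t$. Since $s(t)\ge r(t)>0$, it has a witness $u\in X$ with $r(u)\ge s(t)-1$. As $d(t)\ge1$, we get $r(u)\ge\pi(t)$. If $B(u)=B(t)$, then $\pi(u)=\pi(t)$. Otherwise $B(t)\subsetneq B(u)$, so $d(u)\le d(t)-1$ and
\[
 \pi(u)\ge r(u)-d(u)\ge(s(t)-1)-(d(t)-1)=\pi(t).
\]
In both cases $tRu$.

It remains to obtain reflexivity or seriality. For $\cl{KT}$ and $\cl{S4}$, add all loops; properties (1)--(3) persist by admissibility. For $\cl{KD}$, $\cl{KD4}$ and $\cl{KD45}$, add a loop at each point without successors. This preserves (3). Such a point has $r(t)=0$, by (2) applied to the demand $\bot$, so nothing changes at points with $r(t)>0$.

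By Lemma~\ref{lem:classes}, $X$ is now a $\sigma$-strip. Its points of positive rank are correct by (1), (2) and (T2). Along an edge or a jump, $r$ drops by at most $n$, so $\rho$ drops by at most one. Hence the strips obtained from all classes of both sorts form a quasimodel, and Lemma~\ref{lem:assemble}(b) applies.
\end{proof}

\begin{prop}\label{prop:pspace}
If both classes are tame, satisfiability for $\LAK$ is in PSPACE.
\end{prop}
\begin{proof}
By Proposition~\ref{prop:exp} and Lemma~\ref{lem:rounds}, $\varphi$ is satisfiable iff some member of $T^{n^2}$ contains it. To test membership in $T^{m+1}$, enumerate jumps, demands and candidate witnesses one at a time, and call the test for $T^m$ recursively. The recursion has depth $n^2$, and each level stores $O(n^3)$ bits.
\end{proof}

\subsection{Lower Bounds}

For $a\in\Nom_A$, write $[a]\psi$ for $@_a\Box_K\psi$ and $\langle a\rangle\psi$ for $@_a\Dia_K\psi$. The first is Nishimura's translation of ``$a$ knows $\psi$.'' When the truth of a formula does not depend on the agent, we speak of its truth at a world.

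The first two reductions share a construction. Fix $e\in\Prop_K$ and $a_0,a_1\in\Nom_A$, and put $e_0=e$ and $e_1=\neg e$. Let $Y$ be a tree. For each $y\in Y$ let $\hat y$ be a world, where either $\hat y=y$ for all $y$, or the worlds $\hat y$ form a disjoint copy of $Y$. Make $e_h$ true at $y$ and $\hat y$ when the depth of $y$ has parity $h$. On any set of worlds containing all $y$ and $\hat y$, give $a_h$ the equivalence relation whose classes are the sets
\[
 \{y\}\cup\{\hat z\mid z\text{ is a child of }y\}\qquad(y\in Y\text{ with depth of parity }h)
\]
and singletons elsewhere. If $\C_K=\cl{Fr}$, delete the loops. The resulting frames are in $\C_K$, and:
\begin{equation}\label{eq:tree}
 \text{if $e_h$ holds at $y\in Y$, its $a_h$-successors satisfying $e_{1-h}$ are the $\hat z$ with $z$ a child of $y$.}
\end{equation}
For the relations among agents, take any frame of $\C_A$.

\begin{prop}\label{prop:psh}
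Satisfiability for $\LAK$ is PSPACE-hard over every standard pair.
\end{prop}
\begin{proof}
Take a basic modal formula $\xi$ with variables in $\Prop_K\setminus\{e\}$. For $h\in\{0,1\}$, let the translation $(\cdot)^h$ fix variables, commute with the Boolean connectives, and satisfy $(\Box\psi)^h=[a_h](e_{1-h}\to\psi^{1-h})$.

If $\xi$ is satisfiable, it holds at the root of a tree model. Apply the construction with $\hat y=y$. By \eqref{eq:tree} and induction, $\xi^0$ holds at the root.

Conversely, an AK model gives a Kripke model on $W_K\times\{0,1\}$, with the valuation inherited from $W_K$. Here $(y,h)$ sees $(z,1-h)$ iff $z$ is an $a_h$-successor of $y$ satisfying $e_{1-h}$. Then $\psi$ holds at $(y,h)$ iff $\psi^h$ holds at $y$. So $\xi$ is satisfiable iff $\xi^0$ is, and Fact~\ref{fact}(a) applies.
\end{proof}

\begin{prop}\label{prop:exph}
Satisfiability for $\LAK$ is EXPTIME-hard over every standard pair with a wild class.
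\end{prop}
\begin{proof}
By symmetry, assume that $\C_K$ is wild. We speak of the \emph{Euclidean case} if it is $\cl{K5}$ or $\cl{KD5}$, and of the \emph{symmetric case} otherwise. Let $\chi,\xi$ be as in Fact~\ref{fact}(b). Take a variable $q_\psi\in\Prop_K$ for each of their subformulas $\psi$, and take further nominals $b\in\Nom_A$ and $k\in\Nom_K$. Define
\[
 \ell=\begin{cases}
  \neg k\land\langle b\rangle k&\text{in the symmetric case},\\
  \langle b\rangle k\land\langle b\rangle\neg k\land\bigwedge_\nu\bigl(\nu\to[b](k\lor\nu)\bigr)&\text{in the Euclidean case},
 \end{cases}
\]
where $\nu$ ranges over the literals $q_\psi$ and $\neg q_\psi$. Let $\theta$ be the conjunction of $q_\chi$, of the equivalences $q_{\neg\psi}\leftrightarrow\neg q_\psi$ and $q_{\psi\land\psi'}\leftrightarrow q_\psi\land q_{\psi'}$ for the Boolean subformulas, and of
\begin{align*}
 e_h\land q_{\Box\psi}&\to[a_h](e_{1-h}\to q_\psi),\\
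 e_h\land\neg q_{\Box\psi}&\to\langle a_h\rangle(e_{1-h}\land\neg q_\psi\land\ell)
\end{align*}
for all subformulas $\Box\psi$ and $h\in\{0,1\}$. We claim that $(\chi,\xi)$ is a positive instance iff
\[
 \Phi=@_k\bigl(\langle b\rangle(\neg k\land q_\xi)\land[b](k\lor\theta)\bigr)
\]
is satisfiable.

Suppose that $\Phi$ holds in a model, and put $U=S_{b^V}(k^V)\setminus\{k^V\}$. Then $\theta$ holds throughout $U$, and $q_\xi$ holds somewhere in $U$.

Every world $z$ satisfying $\ell$ agrees on all $q_\psi$ with some $z'\in U$. In the symmetric case, take $z'=z$. In the Euclidean case, take a $b$-successor $z'\ne k^V$ of $z$. It agrees with $z$ by the last conjunct of $\ell$. Since $z$ sees both $k^V$ and $z'$, Euclideanness gives $z'\in U$.

Now make $U$ a Kripke model. Interpret each variable $p$ by $q_p$. Let $y$ see $y'$ iff $q_\psi$ holds at $y'$ whenever $q_{\Box\psi}$ holds at $y$. If $q_{\Box\psi}$ fails at $y\in U$, then $\theta$ provides a world $z$ satisfying $\ell$, $\neg q_\psi$, and every $q_{\psi'}$ for which $q_{\Box\psi'}$ holds at $y$. The corresponding $z'\in U$ is seen by $y$ and falsifies $q_\psi$. By induction, each subformula $\psi$ holds exactly where $q_\psi$ does. Thus $\chi$ holds everywhere and $\xi$ holds somewhere.

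Conversely, by unravelling, take a tree model $Y$ with $\chi$ true everywhere and $\xi$ true at the root. Apply the construction above, with $\hat y=y$ in the symmetric case and with a disjoint copy in the Euclidean case. Add one more world, named and denoted $k$. Make $q_\psi$ true at $y$ and $\hat y$ iff $\psi$ holds at $y$. Give a third agent $b$ the relation
\[
 (Y\cup\{k\})^2\ \cup\ \{(\hat y,y),(\hat y,k)\mid y\in Y\},
\]
deleting loops if $\C_K=\cl{Fr}$. The displayed relation is total in the symmetric case, and it is serial and Euclidean in the Euclidean case. So we obtain a frame of $\C_K$. Every $\hat y$ satisfies $\ell$. By \eqref{eq:tree}, $\theta$ holds throughout $Y$, and therefore $\Phi$ holds.
\end{proof}

The last lower bound needs neither nominals nor $\Box_A$, and it holds beyond the standard classes.

\begin{prop}\label{prop:nexph}
Let $\C_A$ and $\C_K$ be inflatable, and suppose that some frame of $\C_K$ has an edge between distinct points. Then satisfiability is NEXPTIME-hard for formulas built from variables, Boolean connectives, $\Box_K$ and $\All_A$.
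\end{prop}
\begin{proof}
Take an instance of Fact~\ref{fact}(c). For each sort $\sigma$, use $2m$ variables to encode a position in the square, and a variable $d^\sigma$ for each tile $d$. Thus every agent and every world has a position. The following relations between the current agent and world are expressed by Boolean formulas of polynomial size:
\begin{itemize}
\item $\mathsf{same}$: their positions are equal;
\item $\mathsf{flip}_j$, for $1\le j\le2m$: their positions differ exactly in bit $j$;
\item $\mathsf{next}_1$ and $\mathsf{next}_2$: the agent's position is immediately to the right of, respectively above, the world's position.
\end{itemize}
Let $\theta$ say that exactly one $d^K$ holds, that it is $d_0^K$ if the world's position is the origin, and that
\begin{gather}
 \Ex_A\Bigl(\mathsf{same}\land\bigwedge_d(d^A\leftrightarrow d^K)\Bigr),\label{eq:store}\\
 \All_A\bigwedge_{h=1,2}\ \bigwedge_{(d_1,d_2)\notin H_h}\neg(\mathsf{next}_h\land d_1^K\land d_2^A),\label{eq:match}\\
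 \bigwedge_{j=1}^{2m}\Ex_A(\mathsf{flip}_j\land\Dia_K\mathsf{same}).\label{eq:flip}
\end{gather}
The truth of $\theta$ depends only on the world. Put $\Psi=\bigwedge_{l=0}^{2m}(\All_A\Box_K)^l\theta$.

Suppose that $\Psi$ holds at a world. By \eqref{eq:flip}, we can change any one bit of the position by a step along some $S_x$. At most $2m$ steps reach any position. So for every position we can choose a world that has this position and satisfies $\theta$. Give the position the tile of that world. For two adjacent positions, \eqref{eq:store} at the world of the right or upper one provides an agent carrying its position and tile. Then \eqref{eq:match} at the other world shows that the two tiles are compatible. We have obtained a tiling.

Conversely, suppose that a tiling exists. By inflatability, there is a frame $(W_K,S)\in\C_K$ with at least $4^m$ points and an edge between distinct points. Assign positions to its points surjectively. Again by inflatability, take a frame of $\C_A$ whose domain $W_A$ maps onto the set of pairs $(p,g)$, where $p$ is a position and $g$ is a permutation of $W_K$. Use this frame for every $R_y$. An agent $x$ mapped to $(p,g)$ gets position $p$, and $S_x$ is the image of $S$ under $g$. Every agent and world gets the tile at its position.

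All conjuncts of $\theta$ other than \eqref{eq:flip} clearly hold at every world. For \eqref{eq:flip} at $y$, take a world $y'$ whose position $p$ is that of $y$ with bit $j$ changed. As $y\ne y'$, some permutation $g$ sends an edge of $S$ to $(y,y')$. An agent mapped to $(p,g)$ is the required witness. Thus $\theta$ holds everywhere, and so does $\Psi$.
\end{proof}

\subsection{The Main Theorem and the Embedding}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from Propositions~\ref{prop:pspace} and \ref{prop:psh}, and part (ii) from Propositions~\ref{prop:exp} and \ref{prop:exph}. Proposition~\ref{prop:nexp} gives the bound on model size and the upper bound in (iii). Every standard class is inflatable and has a frame with an edge between distinct points. So Proposition~\ref{prop:nexph} gives the lower bound for $\All_A$, and exchanging the sorts gives it for $\All_K$.
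\end{proof}

Nishimura's embedding \cite[Theorem 4.1]{nishimura} reduces validity in epistemic logic to validity in agent-knowledge logic. We can now compare the two logics in the other direction as well. By a \emph{translation} we mean a polynomial-time map that preserves and reflects validity; it need not be compositional.

\begin{cor}\label{cor:embed}
Let $(\C_A,\C_K)$ be a standard pair.
\begin{enumerate}
\item[(i)] If both classes are tame, $\LAK$ over this pair has a translation into epistemic logic over all Kripke models.
\item[(ii)] If some class is wild, such a translation exists iff $\mathrm{PSPACE}=\mathrm{EXPTIME}$. Moreover, S5 epistemic logic with common knowledge, for any fixed finite set of agents, has a translation into $\LAK$ over this pair.
\end{enumerate}
\end{cor}
\begin{proof}
Combine Theorem~\ref{thm:main} with Fact~\ref{fact}(a), using that PSPACE and EXPTIME are closed under complement.
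\end{proof}

\section{Future Work and Perspective}\label{sec:future}

\subsection{Other Frame Classes}

Tameness is not monotone in the frame conditions. We have $\cl{KD}\supseteq\cl{KD5}\supseteq\cl{KD45}\supseteq\cl{S5}$, and these classes are alternately tame and wild. It would be useful to find a structural criterion for the PSPACE bound that applies, for example, to all classes defined by universal Horn sentences.

\subsection{Counting}

Proposition~\ref{prop:mat} uses finite frames to compare cardinalities. We do not know whether decidability transfers for all finitely axiomatizable first-order classes when equality is allowed. Bounds on the number of an agent's friends are natural conditions of this kind.

\end{document}
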